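# How tight can the straps be tied? The loss function and the optimal width of honest confidence bands in robust additive regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive $M$-regression with $d$ covariates and piecewise polynomial components on $K$ cells. The influence function $\psi$ is odd, bounded, continuous, nondecreasing and piecewise smooth. A band for one component of the population fit is called honest if it covers under every conditional law of the response, the design density being bounded by a known constant. Let $\sigma^2=dK/n$, and let $\psi^{(k-1)}$ be the first derivative of $\psi$ that has a jump. For $dK^2\le n^{1-c}$ we show that the minimax width of honest bands over regular laws is
$$\sqrt{K/n}+\sigma^k\min\{1,\sqrt{K\sigma}\},$$
up to arbitrarily small powers of $n$. A polynomial-time band attains $\sqrt{K/n}+\sigma^k$ in the same sense. This is optimal in polynomial time if learning with errors is hard. For Huber's loss and bounded $K$, nearly root-$n$ width is thus possible up to $d=n^{3/5}$, but under the hardness assumption it is computationally feasible only up to $d=n^{1/2}$. For infinitely smooth $\psi$ and bounded $K$ it is feasible up to $d=n^{1-c}$.

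*AMS subject classifications:* 62G08, 62G15, 62G35, 68Q17

*Keywords:* Additive model; Confidence bands; Robust statistics; Bias reduction; Minimax rate; Learning with errors

## 1. Introduction

Confidence bands are the usual tool for judging the shape of a component in an additive model. Härdle, Ritov and Wang [7] proposed bootstrap bands for additive fits whose loss $\rho$ has a bounded derivative $\psi$. They had two aims. One was to avoid estimating the conditional law of the errors, which is hopeless when there are many covariates. The other was to identify the properties of the loss that permit accurate bands. Their conditions allow $K\asymp n^{1/5}$ knots and $d=O(n^{2/3})$ components.

We ask what any method can achieve under these aims. Suppose that a band must be valid whatever the error law is. How narrow can it be when the errors happen to be well behaved, and how does the answer depend on $\psi$? The benchmark is the oracle width $\sqrt{K/n}$ of a model with one covariate.

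Earlier work gives sufficient conditions on the number $p\asymp dK$ of parameters. Huber [9] identified a bias of order $p/n$ in robust regression, which suggests a barrier at $p^2\approx n$. General $M$-estimation theory requires conditions of this kind or stronger ones [8]. For smooth $\psi$ and identically distributed errors, [18] and [16] reach about $p=n^{2/3}$. Bias correction reaches the same range for least squares projection parameters [3] and for smooth $Z$-estimators [14]. For inference in additive mean regression see [1,6,10]. In a related model with arbitrary noise contamination, [22] obtains honest intervals for $p^2\lesssim n$, and asks whether this restriction is statistical or computational. Statistical query lower bounds for robust confidence sets appear in [4].

We determine the optimal width, both without restriction and in polynomial time. Let $\psi$ be odd, bounded, continuous, nondecreasing and piecewise smooth. Let $\psi^{(k-1)}$ be its first discontinuous derivative, so that $k=2$ for Huber's loss. Put
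$$p=dK,\qquad \sigma=\sqrt{p/n},$$
$$R_n=\sqrt{K/n}+\sigma^k\min\{1,\sqrt{K\sigma}\},\qquad R_n^*=\sqrt{K/n}+\sigma^k. \tag{1}$$
Assume that the design density has a known bound and that $dK^2\le n^{1-c_0}$ for some $c_0>0$. Up to arbitrarily small powers of $n$, we prove the following.

* The minimax width of honest bands over regular laws is $R_n$.
* An honest band of width $R_n^*$ can be computed in polynomial time. Under the learning with errors (LWE) assumption, no polynomial-time band does better.

Within this class of losses, a single integer therefore decides how many components can be tolerated. The upper bounds do not require the additive model to be correct. The lower bounds hold even when it is.

The upper bound uses Taylor expansions with independent copies of an estimator, a device from smooth functional estimation [11] that is related to higher order influence functions [20]. We apply it recursively to a population Newton iteration. We then verify convergence of that iteration from the data, in the Newton–Kantorovich spirit of [12]. The lower bounds reduce coverage to testing, as in [15], and hide an oscillation along an unknown direction, as in [2,5]. The rejection step in our reduction is modelled on [2].

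Section 2 describes the model and the bands. Section 3 states the main results, Section 4 works out examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Models and confidence sets

### 2.1. Additive $M$-regression

We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$. Fix a degree $r\ge1$ and divide $[0,1]$ into $K$ equal cells. Let $V$ be the space of functions
$$v(x)=v_0+\sum_{j=1}^d v_j(x_j),\qquad \int_0^1v_j=0,$$
where each $v_j$ is a polynomial of degree at most $r$ on every cell. No continuity is imposed between cells. The case $K=r=1$ is linear regression.

Let $z(x)$ be an orthonormal basis of $V$ for Lebesgue measure. We identify functions with coefficient vectors, so that $v(x)=z(x)^\top v$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We have $\|z(x)\|^2\le Cp$ and $\sup|v_j|\le C\sqrt K\|v\|$.

The target is the first component $\theta_1$ of the population fit $\theta\in V$, which solves
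$$E\big[z(X)\,\psi\{Y-\theta(X)\}\big]=0. \tag{2}$$
Equivalently, $\theta$ minimizes the convex function $E[\rho\{Y-v(X)\}-\rho(Y)]$. In particular, (2) holds in the additive model
$$Y=\theta(X)+\varepsilon,\qquad E\{\psi(\varepsilon)\mid X\}=0. \tag{3}$$

A band $\mathcal C$ assigns an interval $\mathcal C(t)$ to each $t\in[0,1]$. It *covers* if $\theta_1(t)\in\mathcal C(t)$ for all $t$. Its width is $W(\mathcal C)=\sup_t|\mathcal C(t)|$.

Let $\mathcal T$ consist of $r+1$ equally spaced interior points of each cell, so that $\sup|v_j|\le C\max_{\mathcal T}|v_j|$. Define
$$\|v\|_*=\|v\|+\max_{j\ge1,\ t\in\mathcal T}|v_j(t)|.$$
Let $a_t\in V$ be given by $a_t^\top v=v_1(t)$. Let $V_t\subset V$ consist of the functions that are polynomials in $x_1$ on the cell containing $t$ and vanish elsewhere.

### 2.2. Construction of the bands

Fix a small $\gamma\in(0,c_0/20]$ and put
$$T=n^\gamma,\qquad \delta=T\sigma,\qquad L=\lceil 8/c_0\rceil,\qquad M=\lceil 3/\gamma\rceil .$$
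Let $\mathcal K$ be the finite set of points, called knots, at which $\psi$ is not smooth. Write $\psi=\psi_\delta+\chi_\delta$, where $|\psi_\delta|\le C$ and
$$|\psi_\delta^{(j)}|\le C\delta^{1-j}\quad(1\le j\le M+1),\qquad |\chi_\delta(y)|\le C\delta^{k-1}\mathbf 1\{\operatorname{dist}(y,\mathcal K)\le\delta\},\tag{4}$$
and where $\chi_\delta$ integrates to zero around each knot.

To obtain this decomposition, extend the two pieces of $\psi$ across a knot $\kappa$ by Taylor polynomials of high order. The extensions differ by $O(|y-\kappa|^{k-1})$. Blend them with a smooth step of width $\delta$, and correct the integral with a smooth bump of height $O(\delta^{k-1})$. If $k=\infty$, we take $\mathcal K=\emptyset$ and $\chi_\delta=0$, and read $\delta^k$ and $\sigma^k$ as zero.

The sample is divided into a fixed number of blocks of equal size. Each occurrence of $\hat E$ in the following steps is an average over a block not used before. We abbreviate $z(X)$ to $z$.

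**Step 1 (pilot).** Let $\mu^0$ minimize $\hat E\rho\{Y-v(X)\}$ over $V$ to within $1/n$. Define
$$H^l=\big(\hat E[\psi'\{Y-\mu^l(X)\}zz^\top]\big)^{-1},\qquad \mu^{l+1}=\mu^l+H^l\hat E[z\psi\{Y-\mu^l(X)\}],$$
where $\psi'$ is the right derivative. Put $\mu=\mu^L$, $H=H^L$, $w_t=Ha_t$ and $e=Y-\mu(X)$.

**Step 2 (checks).** Let $\mathcal N$ be the event $\{\operatorname{dist}(e,\mathcal K)\le\delta T\}$. Check that
$$\|H\|\le2C_0^2,\qquad \max_{t\in\mathcal T}\operatorname{dist}(w_t,V_t)\le T, \tag{5}$$
with $C_0$ from Section 3, and that
$$\|I-H\hat E[\psi'(e)zz^\top]\|\le\delta,\qquad \|H\hat E[z\psi(e)]\|_*\le\delta,\qquad \|\hat E[\mathbf 1_{\mathcal N}zz^\top]\|\le\delta T^2. \tag{6}$$
If a check fails, or a matrix in Step 1 is singular, report $\mathcal C(t)=\mathbb R$.

**Step 3 (bias removal).** The estimator of level $0$ is $\mu$. Let $\Theta_0,\dots,\Theta_M$ be estimators of level $l$, computed from disjoint sets of blocks with the same $\mu$ and $H$. An estimator of level $l+1$ is
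$$\Theta_0+H\hat E\Big[z\sum_{j=0}^M\frac{\psi_\delta^{(j)}\{Y-\Theta_0(X)\}}{j!}\prod_{i=1}^j(\Theta_0-\Theta_i)(X)\Big]. \tag{7}$$
Let $\hat\theta$ be an estimator of level $L$.

**Step 4 (bands).** Put $\mathcal B=\{v\in V:\|v-\mu\|_*\le4\delta\}$ and
$$U=\max_{t\in\mathcal T}\ \sup_{v\in\mathcal B}\big|\hat E[w_t(X)\chi_\delta\{Y-v(X)\}]\big|.$$
The bands $\mathcal C^{\rm fast}$ and $\mathcal C^{\rm opt}$ are centered at $\hat\theta_1$. Their half-widths are
$$h^{\rm fast}=T^2\sqrt{K/n}+T^5\delta^k,\qquad h^{\rm opt}=\min\big\{h^{\rm fast},\ T^2\sqrt{K/n}+TU+T^5\sqrt K\delta^{k+1}\big\}. \tag{8}$$

### 2.3. How does the construction work?

Fitted values have errors of order $\sigma$, so the residuals reveal the errors only at that resolution. The function $\psi_\delta$ varies on a coarser scale, and Step 3 removes its bias to any polynomial order.

The remainder $\chi_\delta$ has $L^1$ norm about $\sigma^k$ and $L^2$ norm about $\sigma^{k-1/2}$. Bounding its contribution in absolute value costs $\sigma^k$. Evaluating its contribution at every plausible fit exploits cancellation and costs $\sqrt{Kp/n}\,\sigma^{k-1/2}$, but requires a search in $p$ dimensions. These two costs are the terms in (1).

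## 3. Main results

**Assumptions**

**A.1** The function $\psi$ is odd, bounded, continuous, nondecreasing and not identically zero. Finitely many knots divide $\mathbb R$ into closed intervals, on each of which $\psi$ has bounded derivatives of all orders. The order $k\ge2$ is the smallest integer for which $\psi^{(k-1)}$ has a jump, and $k=\infty$ if there is none.

**A.2** (The class $\mathcal P$.) The density of $X$ is at most $C_0$, and $\theta\in V$ is a solution of (2).

**A.3** (The regular class $\mathcal R\subset\mathcal P$.) In addition, the density of $X$ is at least $1/C_0$. The conditional density of $\varepsilon=Y-\theta(X)$ is bounded by $C_0$ and is $C_0$-Lipschitz in $\varepsilon$. Finally, $E\{\psi'(\varepsilon)\mid X\}\ge1/C_0$.

**A.4** $dK^2\le n^{1-c_0}$ for a fixed $c_0>0$.

**A.5** (LWE.) Let $\mathbb T=\mathbb R/\mathbb Z$. For every $\gamma\in(0,1)$, with $\ell=\lceil n^\gamma\rceil$, there are random $s\in\{-1,1\}^\ell$ and $(A_i,\beta_i)\in\mathbb T^\ell\times\mathbb T$, $i\le n$, with three properties.

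* The $A_i$ are independent, uniform and independent of $s$.
* With probability tending to one, every $\beta_i$ is within $n^{-3}$ of $\langle A_i,s\rangle$ in $\mathbb T$.
* Every family of circuits of polynomial size has advantage $o(1)$ in distinguishing $(A_i,\beta_i)_{i\le n}$ from independent uniform points.

A.2 places no condition on the law of $Y$ given $X$ beyond the existence of the target. A.3 allows heteroscedasticity and skewness that depend arbitrarily on $X$.

A.5 is used only in Theorem 3.3. It follows from decisional LWE with a $\pm1$ secret, a polynomial modulus $q\ge n^5$ and noise at most $qn^{-4}$: divide by $q$ and add uniform noise on $[0,1/q)$ to every coordinate. LWE was introduced in [19], and [17] derives the binary-secret version from the standard one.

Let $\mathcal S\subset\mathcal P$ consist of the laws (3) with uniform $X$ and with an infinitely differentiable conditional error density bounded by $1$. Let $\mathcal G\subset\mathcal S$ consist of those with $\varepsilon\sim N(0,1)$ independent of $X$. We take $C_0$ large enough that $\mathcal G\subset\mathcal R$.

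**Theorem 3.1.** *Assume A.1 and A.4, and let $\tau>0$. For sufficiently small $\gamma$ the following hold.*

*(a) Both bands satisfy $\inf_{\mathcal P}P(\mathcal C\text{ covers})\to1$.*

*(b) Their widths satisfy*
$$\inf_{\mathcal R}P\big\{W(\mathcal C^{\rm opt})\le n^\tau R_n,\ \ W(\mathcal C^{\rm fast})\le n^\tau R_n^*\big\}\to1 .$$

**Theorem 3.2.** *Assume A.1 and $dK\le n^{1-c_0}$. Let $\alpha<1/2$ and $\tau>0$. Every sequence of possibly randomized bands with $\liminf_n\inf_{\mathcal S}P(\mathcal C\text{ covers})\ge1-\alpha$ satisfies*
$$\liminf_n\ \sup_{\mathcal G}P\{W(\mathcal C)\ge n^{-\tau}R_n\}\ge1-2\alpha .$$

**Theorem 3.3.** *In the setting of Theorem 3.2, assume also A.5 and that the bands are computable in polynomial time. Then*
$$\liminf_n\ \sup_{\mathcal G}P\{W(\mathcal C)\ge n^{-\tau}R_n^*\}\ge1-2\alpha .$$

**Remark 1.** The convergence in Theorem 3.1(a) is uniform. Reporting the whole line for $n<n_0$ therefore gives coverage $1-\alpha$ at every sample size. Here $n_0$ depends only on $\alpha,\psi,r,C_0,c_0$ and $\gamma$.

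**Remark 2.** We use the usual convention that data are read, and real arithmetic is performed, with polynomially many digits. The band $\mathcal C^{\rm fast}$ requires one approximate convex minimization and a fixed number of rounds of linear algebra. It is therefore computable in polynomial time whenever $\rho$ and its piecewise derivatives are. Only $\mathcal C^{\rm opt}$ needs the supremum $U$.

**Remark 3.** The lower bounds require only asymptotic coverage over correctly specified models. They apply in particular to every bootstrap band with that property.

## 4. Examples

Huber's function $\psi(y)=\max\{-1,\min(y,1)\}$ has $k=2$. The function equal to $(3y-y^3)/2$ on $[-1,1]$ and to $\operatorname{sgn}y$ elsewhere has $k=3$. The function $\tanh$ has $k=\infty$.

For bounded $K$, (1) shows that the oracle width is attainable up to $d=n^{(2k-1)/(2k+1)}$. In polynomial time it is attainable up to $d=n^{(k-1)/k}$. Table 1 also gives the thresholds for $K\asymp n^{1/5}$.

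**Table 1.** Critical exponent $b$ in $d=n^b$ for the oracle width, up to arbitrarily small powers of $n$. Sharpness in polynomial time for bounded $K$ assumes A.5.

| $k$ | Bounded $K$, any band | Bounded $K$, polynomial time | $K\asymp n^{1/5}$, either |
|---|---|---|---|
| $2$ | $3/5$ | $1/2$ | $2/5$ |
| $3$ | $5/7$ | $2/3$ | $8/15$ |
| $4$ | $7/9$ | $3/4$ | $3/5$ |
| $\infty$ | $1$ | $1$ | at least $3/5$ |

Consider $K\asymp n^{1/5}$ and $d\asymp n^{2/3}$, the largest dimension allowed in [7]. With Huber's loss, Theorem 3.2 gives the lower bound $n^{-2/15-\tau}$, whereas the oracle width is $n^{-2/5}$. A band of oracle width in that regime must therefore rely on more than the centering condition (3), for instance on symmetry or on uniform smoothness of the error densities.

## 5. Conclusion

Under A.1–A.4, the optimal width of an honest band is governed by the order of the first jump in the derivatives of $\psi$. Under A.5, the same order determines the best width in polynomial time. In particular, for Huber's loss and bounded $K$, the barrier at $p^2\approx n$ is computational, and the statistical barrier lies at $p^5\approx n^3$.

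These are results about exponents. The number of blocks is large, and we do not propose the construction for practical use. The target is the population fit in $V$, so approximation bias is a separate matter. With asymmetric errors the target also depends on $\psi$. The check function and redescending losses fall outside A.1, and the upper bound is not proved beyond A.4.

## Appendix. Proofs

Constants $c,C>0$ may depend on $\psi,r,C_0,c_0,\gamma$ and on the order of a moment. Throughout, $n$ is large. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the laws considered. Put $\bar\sigma=\sigma\log n$.

### A.1. Proof of Theorem 3.1(a)

By Assumption A.4 and $\gamma\le c_0/20$,
$$\sqrt K\,\delta T^2\le n^{-c_0/3}. \tag{A.1}$$
Under Lebesgue measure, the $v_j(x_j)$ are independent and centered. Bernstein's inequality and the bound on the design density give
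$$\|v\|_*\le C\sqrt K\|v\|,\qquad P\{|v(X)|>y\|v\|_*\}\le Ce^{-cy}\quad(y>0). \tag{A.2}$$

We also use the matrix Bernstein inequality [21]. For independent, centered, symmetric $D\times D$ matrices $S_i$ with $\|S_i\|\le B$,
$$P\Big(\Big\|\sum S_i\Big\|\ge y\Big)\le2D\exp\Big\{-\frac{y^2}{2\|\sum ES_i^2\|+2By/3}\Big\}.$$

**Lemma A.1.** *Let $P\in\mathcal P$. Fix a function $|f(X,Y)|\le C$ and a matrix $H$ with $\|H\|\le C$. Then w.h.p.*
$$\|(\hat E-E)[fzz^\top]\|\le\bar\sigma,\qquad \|H(\hat E-E)[fz]\|_*\le\bar\sigma,\qquad \max_{t\in\mathcal T}|a_t^\top H(\hat E-E)[fz]|\le\sqrt{K/n}\,\log n .$$
*Moreover, every moment of $\|\hat E[zz^\top]\|$ is bounded.*

*Proof.* The matrices $fzz^\top$ have norm at most $Cp$, and their second moment is $\preceq CpI$. The matrix Bernstein inequality gives the first assertion. It also gives the last, because $n/p\ge n^{c_0}$.

The vector $H(\hat E-E)[fz]$ has mean squared norm at most $C\sigma^2$, so Markov's inequality controls its Euclidean norm. The value of one of its components at a grid point is an average of terms with variance at most $CK$ and modulus at most $C\sqrt{Kp}$. By Bernstein's inequality and a union bound, all these values are $O(\sqrt{K\log n/n})$ w.h.p. ∎

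For the next two lemmas we condition on Step 1. Define
$$g(v)=v+HE[z\psi\{Y-v(X)\}],\qquad g_\delta(v)=v+HE[z\psi_\delta\{Y-v(X)\}].$$

**Lemma A.2.** *Let $P\in\mathcal P$ and $\|H\|\le2C_0^2$. Let $\Theta$ be an estimator of level $l\le L$, with mean $\nu_l$. For every $q\ge2$ and every vector $a$,*
$$\|a^\top(\Theta-\nu_l)\|_{L^q}\le C\|a\|/\sqrt n. \tag{A.3}$$
*For $l<L$ we have $\|\nu_{l+1}-g_\delta(\nu_l)\|\le Cn^{-2}$.*

*Proof.* At level $0$, (A.3) is trivial. Suppose that it holds at level $l$ for all $q$. Write $\nu=\nu_l$ and $\xi_i=\Theta_i-\nu$.

The new block is independent of the $\xi_i$, and $\|z\|\le C\sqrt p$. Hence $\|\xi_i(X)\|_{L^q}\le C\sigma$ at each of its design points. Let $D$ be the maximum of $|\xi_i(X)|$ over these points and over $0\le i\le M$. For $q'\ge\max(q,1/\gamma)$,
$$\|D\|_{L^q}\le Cn^{1/q'}\sigma\le C\delta. \tag{A.4}$$

Let $F(\Theta_1,\dots,\Theta_M)$ be the sum over $j$ in (7). It is affine in each argument. Replacing the arguments by $\nu$ one at a time gives
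$$F(\Theta_1,\dots,\Theta_M)=F(\nu,\dots,\nu)+\sum_{i=1}^Mc_i\,\xi_i(X).$$
Here $c_i$ depends only on $(X,Y)$ and $\Theta_0,\dots,\Theta_{i-1}$. By (4),
$$|c_i|\le C\sum_{j=1}^M\delta^{1-j}(2D)^{j-1}\le C(1+D/\delta)^M .$$
By Taylor's theorem, $F(\nu,\dots,\nu)$ differs from $\psi_\delta\{Y-\nu(X)\}$ by at most $C\delta^{-M}|\xi_0(X)|^{M+1}$. Therefore (7) equals
$$g_\delta(\nu)+\xi_0+H(\hat E-E)[z\psi_\delta\{Y-\nu(X)\}]+\sum_{i=1}^MH\hat E[c_izz^\top]\xi_i+\mathrm{Rem}, \tag{A.5}$$
where all averages are over the new block. The $L^q$ norm of $\|\mathrm{Rem}\|$ is at most $C\sqrt p\,\sigma T^{-M}\le Cn^{-2}$.

The matrix $\hat E[c_izz^\top]$ is independent of $\xi_i$. Its norm has bounded moments, by (A.4) and Lemma A.1. Conditioning on this matrix and using (A.3), we see that each term of the sum in (A.5) is centered and obeys the bound in (A.3). The same is true of $\xi_0$. It is also true of the centered average, by Bernstein's inequality, since in direction $a$ its terms have variance at most $C\|a\|^2$ and modulus at most $C\sqrt p\|a\|$. Both assertions follow. ∎

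**Lemma A.3.** *Let $P\in\mathcal P$. Suppose that (5) holds, and that (6) holds with $E$ in place of $\hat E$ and with doubled right-hand sides. Then $\theta\in\mathcal B$. For $t\in\mathcal T$, the quantity $b_t=E[w_t(X)\chi_\delta\{Y-\theta(X)\}]$ satisfies*
$$|b_t|\le CT^3\delta^k,\qquad |a_t^\top(\theta-\nu_L)-b_t|\le CT^4\sqrt K\delta^{k+1}+n^{-1}. \tag{A.6}$$

*Proof.* We first show that $g$ and $g_\delta$ are contractions on $\mathcal B$. Take $v,v'\in\mathcal B$. Let $\mathcal E$ be the event that $v(X)$ or $v'(X)$ differs from $\mu(X)$ by more than $\delta T/2$. By (A.2), $P(\mathcal E)\le Ce^{-cT}$, which is smaller than every power of $1/n$.

Outside $\mathcal N$, the functions $\psi$ and $\psi_\delta$ coincide on $[e-\delta T/2,\,e+\delta T/2]$ and have a bounded second derivative there. Let $Q$ be the difference quotient of either function between $Y-v(X)$ and $Y-v'(X)$, with $Q=\psi'(e)$ if the two points agree. Then
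$$|Q-\psi'(e)|\le C(\delta T+\mathbf 1_{\mathcal N}+\mathbf 1_{\mathcal E}).$$
The corresponding increment of $g$ or $g_\delta$ is $(I-HE[Qzz^\top])(v-v')$. By the first and third inequalities in (6), both maps are Lipschitz on $\mathcal B$ in the Euclidean norm, with constant $C\delta T^2$.

Next we compare the two maps. Since the constant function $1$ belongs to $V$, the Cauchy–Schwarz inequality and the third inequality in (6) give
$$E[|u(X)|\mathbf 1_{\mathcal N}]\le2\delta T^2\|u\|\qquad(u\in V).$$
If $u\in V_t$, we may replace the constant function by the indicator of the cell, which has norm $K^{-1/2}$. The bound then improves by the factor $K^{-1/2}$. Moreover, $|\chi_\delta\{Y-v(X)\}|\le C\delta^{k-1}(\mathbf 1_{\mathcal N}+\mathbf 1_{\mathcal E})$. By (5), $w_t$ is the sum of an element of $V_t$ of norm at most $C\sqrt K$ and a vector of norm at most $T$. Hence, for $v\in\mathcal B$,
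$$\|g(v)-g_\delta(v)\|\le CT^2\delta^k,\qquad |E[w_t(X)\chi_\delta\{Y-v(X)\}]|\le CT^3\delta^k. \tag{A.7}$$

We now locate the fixed points. The second inequality in (6) says that $\|g(\mu)-\mu\|_*\le2\delta$. By (A.1), (A.2), (A.7) and $k\ge2$, both maps send $\mathcal B$ into $\{v:\|v-\mu\|_*\le3\delta\}$. Each therefore has a unique fixed point in $\mathcal B$, and it lies in the interior.

Since $H$ is invertible, the fixed points of $g$ are the solutions of (2). These form a convex set. A convex set with an isolated point is a singleton, so the fixed point of $g$ is $\theta$. The first bound in (A.6) now follows from (A.7).

Let $\theta^\delta$ be the fixed point of $g_\delta$. By (A.7), $\|\theta-\theta^\delta\|\le CT^2\delta^k$. Also,
$$\theta-\theta^\delta=HE[z\chi_\delta\{Y-\theta(X)\}]+g_\delta(\theta)-g_\delta(\theta^\delta).$$
As $H$ is symmetric and $\|a_t\|\le C\sqrt K$, we obtain
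$$|a_t^\top(\theta-\theta^\delta)-b_t|\le CT^4\sqrt K\delta^{k+1}.$$

Finally, $\nu_0=\mu$, and Lemma A.2 shows inductively that every $\nu_l$ lies in $\mathcal B$. The contraction constant is at most $n^{-c_0/4}$, so $\|\nu_L-\theta^\delta\|\le Cn^{-2}$. This proves (A.6). ∎

To prove part (a), condition on Step 1. If the hypotheses of Lemma A.3 fail, then by Lemma A.1 and $\bar\sigma=o(\delta)$ a check fails w.h.p. The band is then the whole line.

Suppose that the hypotheses hold. By (A.3) with $q$ large and a union bound, w.h.p.
$$\max_{t\in\mathcal T}|a_t^\top(\hat\theta-\nu_L)|\le T\sqrt{K/n}.$$
Since $\theta$ is a nonrandom element of $\mathcal B$, Lemma A.1 gives $\max_t|b_t|\le U+T\sqrt{K/n}$ w.h.p. Together with (A.6),
$$\sup_{[0,1]}|\hat\theta_1-\theta_1|\le C\big\{T\sqrt{K/n}+\min(U,T^3\delta^k)+T^4\sqrt K\delta^{k+1}\big\}.$$
By (A.1), this is smaller than both half-widths in (8). ∎

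### A.2. Proof of Theorem 3.1(b)

Let $P\in\mathcal R$. The error density is bounded, so $y\mapsto E\{\psi'(\varepsilon-y)\mid X\}$ is uniformly Lipschitz. Put
$$J(v)=E[\psi'\{Y-v(X)\}zz^\top],\qquad J=J(\theta)\succeq C_0^{-2}I .$$

*The initial estimator.* Let $\|u\|=\bar\sigma$. By (2), the monotonicity of $\psi$ and Assumption A.3,
$$E[\rho\{\varepsilon-u(X)\}-\rho(\varepsilon)]=E\int_0^{u(X)}\{\psi(\varepsilon)-\psi(\varepsilon-y)\}\,dy\ge cE\big[u(X)^2\mathbf 1\{|u(X)|\le c\}\big]\ge c'\bar\sigma^2 .$$
The last inequality uses (A.2) and the fact that $\|u\|_*\le C\sqrt K\bar\sigma$ is polynomially small.

The loss $\rho$ is Lipschitz. By symmetrization and contraction [13], the expected supremum of the centered empirical loss difference over this sphere is at most $C\sigma\bar\sigma=o(\bar\sigma^2)$. Convexity and $1/n=o(\bar\sigma^2)$ now give $\|\mu^0-\theta\|\le\bar\sigma$ w.h.p.

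*The Newton steps.* Suppose that $u=\mu^l-\theta$ satisfies $\|u\|\le2\bar\sigma$ and $\|u\|_*\le A$, where $\bar\sigma\le A\le C\sqrt K\bar\sigma$. By (A.2) with $y=\log^2n$, we have $\|J(v)-J\|\le CA\log^2n$ on the segment from $\theta$ to $\mu^l$. Lemma A.1 then gives $\|H^l-J^{-1}\|\le CA\log^2n$ w.h.p. If $\bar J$ is the average of $J(v)$ over the segment, then
$$\mu^{l+1}-\theta=(I-H^l\bar J)u+H^l(\hat E-E)[z\psi\{Y-\mu^l(X)\}].$$
Consequently, w.h.p. $\|\mu^{l+1}-\theta\|\le2\bar\sigma$ and
$$\|\mu^{l+1}-\theta\|_*\le C\sqrt K\bar\sigma A\log^2n+\bar\sigma\le n^{-c_0/4}A+\bar\sigma .$$
After $L$ steps, w.h.p.
$$\|\mu-\theta\|_*\le2\bar\sigma,\qquad \|H-J^{-1}\|+\|J(\mu)-J\|\le C\sigma\log^3n. \tag{A.8}$$

*The checks.* By (A.8) and Lemma A.1, the bound on $\|H\|$ and the first inequality in (6) hold w.h.p. For the second inequality, put $u=\mu-\theta$. Then $HE[z\psi(e)]=-u+(I-H\bar J)u$, whose norm $\|\cdot\|_*$ is at most $3\bar\sigma$. The third inequality follows from $P(\mathcal N\mid X)\le C\delta T$.

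It remains to verify the second part of (5). Write $J=\int\pi(x)z(x)z(x)^\top dx$, where $c\le\pi\le C$. Let $\tilde w\in V_t$ be determined by
$$\int\pi(x)\tilde w(x)f(x_1)\,dx=f(t)\quad\text{for all polynomials $f$ of degree at most $r$.}$$
Then $\|\tilde w\|\le C\sqrt K$ and $|\tilde w|\le CK$. For $v\in V$,
$$v^\top J\tilde w-v_1(t)=v_0+\int\pi\tilde w\sum_{j\ge2}v_j .$$
The function $\tilde w$ is supported where $x_1$ lies in an interval of length $1/K$, and the sum does not depend on $x_1$. The right side is therefore at most $C\|v\|$ in modulus. Hence $\|\tilde w-J^{-1}a_t\|\le C$, and (A.8) gives $\operatorname{dist}(w_t,V_t)\le C$. So all checks pass w.h.p.

This proves the claim for $\mathcal C^{\rm fast}$. It also proves the claim for $\mathcal C^{\rm opt}$ if $K\sigma>1$ or $k=\infty$.

*The supremum $U$.* Let $K\sigma\le1$ and $k<\infty$. Since $\|w_t\|_*\le CK$, (A.2) shows that w.h.p. $|w_t(X)|\le KT$ for all $t\in\mathcal T$ at all points of the block. We may therefore replace $w_t$ by $w_t\mathbf 1\{|w_t|\le KT\}$.

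The function $\chi_\delta$ integrates to zero around each knot, and the error density is bounded and Lipschitz. Thus, for every $v$,
$$|E[\chi_\delta\{Y-v(X)\}\mid X]|\le C\delta^{k+1},\qquad E[\chi_\delta^2\{Y-v(X)\}\mid X]\le C\delta^{2k-1}.$$
The set $\mathcal B$ has a Euclidean $n^{-3}$-net with at most $\exp(Cp\log n)$ points, and $\chi_\delta$ is Lipschitz. Bernstein's inequality on this net gives, w.h.p.,
$$U\le C\big\{\sqrt K\delta^{k+1}+\sigma\sqrt{K\delta^{2k-1}\log n}+KT\delta^{k-1}\sigma^2\log n\big\}+n^{-1}\le T^{k+2}\sqrt K\sigma^{k+1/2}+n^{-1}.$$
The last step uses $K\sigma\le\sqrt{K\sigma}$. Hence $W(\mathcal C^{\rm opt})\le T^{k+7}R_n$, and it suffices to take $\gamma\le\tau/(k+7)$. ∎

### A.3. Proof of Theorem 3.2

We use the following testing argument. Let $\bar P$ be a mixture of $n$-sample laws from $\mathcal G$ with $\theta_1=0$. Let $\bar Q$ be a mixture of $n$-sample laws from $\mathcal S$ with $\theta_1=\Delta$. If their total variation distance tends to zero, then under $\bar P$ the band contains both $0$ and $\Delta$ with probability at least $1-2\alpha-o(1)$. On that event $W(\mathcal C)\ge|\Delta(0)|$.

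Put $b(y)=\sqrt3(2y-1)\mathbf 1\{0\le y<1\}$ and $B_l(t)=\sqrt K\,b(Kt-l+1)$. The functions $B_l(x_j)$ are orthonormal elements of $V$.

Take the two Gaussian laws with $\theta=0$ and $\theta=B_1(x_1)/(\sqrt n\log n)$. The Kullback–Leibler divergence between the $n$-sample laws tends to zero. This gives the lower bound $\sqrt{K/n}/\log n$.

If $k=\infty$ or $d\le n^{c_0/2}$, then $\sigma^k\le\sqrt{K/n}$, and both Theorem 3.2 and Theorem 3.3 follow. We assume from now on that $k<\infty$ and $d>n^{c_0/2}$. It remains to obtain the second terms in (1).

Let $\tilde z(x)=(B_l(x_j))_{j\ge2,\,l\le K}$, and let $Z$ be the matrix with rows $\tilde z(X_i)^\top$. As before, we identify a coefficient vector $G$ with the function $G^\top\tilde z$. By the matrix Bernstein inequality, $\|Z\|^2\le Cn$ w.h.p. Let $\varphi$ be the standard normal density, and put
$$\lambda=\frac1{n\log^3n},\qquad \delta_0=\frac{\sqrt{p\lambda}}{\log n}=\frac{\sigma}{\log^{5/2}n}.$$

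**Lemma A.4.** *Let $\mathcal J\subset\{2,\dots,d\}$ and $G(x)=\sum_{j\in\mathcal J}\sum_lG_{jl}B_l(x_j)$, with independent $G_{jl}\sim N(0,\lambda)$. Let $X$ be uniform. With probability at least $1-e^{-c|\mathcal J|K}$,*
$$|E_Xe^{i\omega G(X)}|\le\exp\{-c|\mathcal J|\min(\omega^2K\lambda,1)\}\quad\text{for all real }\omega .$$

*Proof.* The expectation is a product over $j$. Its $j$th factor is the average over $l$ of $\sin(y)/y$ at $y=\sqrt{3K}\omega G_{jl}$. We have $|\sin(y)/y|\le1-c\min(y^2,1)$. So the modulus of the product is at most $\exp\{-cK^{-1}N\min(\omega^2K\lambda,1)\}$, where $N$ counts the coefficients with $|G_{jl}|\ge\sqrt\lambda$. By Hoeffding's inequality, $N\ge|\mathcal J|K/4$ with the stated probability. ∎

**Lemma A.5.** *Let $h$ be smooth and odd with $|h|\le C$, and put $\Gamma=|\int\psi\varphi h|>0$. Let $\Delta(x_1)\in V$ be centered, with $\sup|\Delta|=o(\Gamma)$. There is a function $\eta$ with $|\eta|\le C|\Delta|/\Gamma$ and the following property. Let $X$ be uniform, let $\vartheta\in V$ have $\vartheta_1=0$, and let $Y-\vartheta(X)$ have conditional density*
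$$\varphi(y)\{1+\eta(X_1)h(y)\}. \tag{A.9}$$
*Then the law of $(X,Y)$ belongs to $\mathcal S$ and has $\theta_1=\Delta$.*

*Proof.* Set
$$\eta(t)=-\frac{\int\psi\{y-\Delta(t)\}\varphi(y)\,dy}{\int\psi\{y-\Delta(t)\}\varphi(y)h(y)\,dy}.$$
Since $\psi$ is odd and Lipschitz, the numerator is $O(|\Delta(t)|)$ and the denominator has modulus $\Gamma\{1+o(1)\}$. Thus $\eta=o(1)$. As $h$ is odd, (A.9) is a smooth probability density bounded by $1$. By the choice of $\eta$, (3) holds with $\theta=\vartheta+\Delta$. ∎

*The perturbation.* Let $\kappa$ be a knot at which $\psi^{(k-1)}$ has a jump $j_\kappa\ne0$. Let $\zeta_0(y)=\int\cos(\omega y)f(\omega)\,d\omega$, where $f$ is a smooth probability density supported in $[1,2]$. Then $\zeta_0$ is a Schwartz function with $\zeta_0(0)=1$. Put $\zeta=\zeta_0^{(k)}$ and
$$h(y)=\zeta\{(y-\kappa)/\delta_0\}-\zeta\{(-y-\kappa)/\delta_0\}.$$
This function is odd, and $\int\varphi h^2\le C\delta_0$. It has the form $h(y)=\int e^{i\omega y}\Lambda(d\omega)$, where the complex measure $\Lambda$ has total variation at most $C$ and is supported on $|\omega|\ge1/\delta_0$.

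Integrating by parts $k$ times,
$$\int\psi\varphi h=2(-\delta_0)^k\int\zeta_0\{(y-\kappa)/\delta_0\}\,d(\psi\varphi)^{(k-1)}(y)=2(-\delta_0)^k\{j_\kappa\varphi(\kappa)+O(\delta_0)\}.$$
We may therefore apply Lemma A.5 with
$$\Delta(t)=\frac{\delta_0^k\min\{1,\sqrt{K\sigma}\}}{\log n}\,b(Kt).$$

Give $\vartheta$ independent $N(0,2\lambda)$ coefficients in the basis $\tilde z$. Let $\bar P$ be the resulting mixture with standard normal errors, and $\bar Q$ the mixture with errors (A.9). It suffices to show that their total variation distance tends to zero.

We work under the Gaussian joint law of $\vartheta$ and the data. The variables $S_i=\eta(X_{i1})h\{Y_i-\vartheta(X_i)\}$ are independent and centered. Since $\eta$ is supported in one cell, their variance $\varsigma^2$ satisfies
$$\varsigma^2\le\frac{C\min(1,K\sigma)\,\delta_0}{K\log^2n}\le\frac{C\sigma\delta_0}{\log^2n}.$$
Thus $n\varsigma^2=o(j_0)$, where $j_0=\lceil p/\log^2n\rceil$. The likelihood ratio is
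$$\frac{d\bar Q}{d\bar P}=E\Big[\prod_{i=1}^n(1+S_i)\ \Big|\ \text{data}\Big]=1+\sum_{\mathcal I\ne\emptyset}E\Big[\prod_{i\in\mathcal I}S_i\ \Big|\ \text{data}\Big]. \tag{A.10}$$

*Large subsets.* The products $\prod_{i\in\mathcal I}S_i$ are orthogonal. By Jensen's inequality, the part of (A.10) with $|\mathcal I|>j_0$ has squared $L^2$ norm at most
$$\sum_{j>j_0}\binom nj\varsigma^{2j}\le\sum_{j>j_0}(en\varsigma^2/j)^j=o(1).$$

*Small subsets.* The likelihood ratio has conditional mean one given the design. We may therefore restrict attention to the event $2\lambda\|Z\|^2\le1$, at a cost $o(1)$ in $L^1$. On this event the posterior of $\vartheta$ is Gaussian with covariance
$$\{(2\lambda)^{-1}I+Z^\top Z\}^{-1}\succeq\lambda I .$$
Using $|\eta|\le1$ and the Fourier representation of $h$, we get
$$\Big|E\Big[\prod_{i\in\mathcal I}S_i\ \Big|\ \text{data}\Big]\Big|\le\int\exp\Big\{-\frac\lambda2\Big\|\sum_{i\in\mathcal I}\omega_i\tilde z(X_i)\Big\|^2\Big\}\prod_{i\in\mathcal I}|\Lambda|(d\omega_i).$$

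The expectation of the integrand over the design equals $E_G\prod_{l\in\mathcal I}E_Xe^{i\omega_lG(X)}$, with $G\sim N(0,\lambda I)$. For $|\omega|\ge1/\delta_0$ we have $\min(\omega^2K\lambda,1)\ge d^{-1}\log^2n$. By Lemma A.4, this expectation is at most $e^{-c|\mathcal I|\log^2n}+e^{-cp}$. The small subsets therefore contribute at most
$$\sum_{j=1}^{j_0}(Cn)^j\big(e^{-cj\log^2n}+e^{-cp}\big)=o(1)$$
in $L^1$, because $j_0\log n=o(p)$. Hence the likelihood ratio tends to one in $L^1$. Since $|\Delta(0)|$ equals $\sigma^k\min\{1,\sqrt{K\sigma}\}$ up to logarithmic factors, the theorem follows. ∎

### A.4. Proof of Theorem 3.3

We keep the notation of Section A.3, with $k<\infty$ and $d>n^{c_0/2}$. Take $0<\gamma<\min(c_0/4,\tau/k)$ and $\ell=\lceil n^\gamma\rceil$.

*The perturbation.* The function $\psi\varphi$ is odd. Integration by parts gives, as $\omega\to\infty$,
$$\Big|\int\psi(y)\varphi(y)\sin(\omega y)\,dy\Big|=\omega^{-k}\Big|\sum_{\kappa\in\mathcal K}j_\kappa\varphi(\kappa)e^{i\omega\kappa}\Big|+O(\omega^{-k-1}),$$
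where $j_\kappa$ is the jump of $\psi^{(k-1)}$ at $\kappa$. The mean square of the trigonometric sum over $[\omega_0,2\omega_0]$ has a positive limit as $\omega_0\to\infty$. With $\omega_0=\sqrt\ell/\delta_0$, we can thus choose $\omega\in[\omega_0,2\omega_0]$ for which the left side is at least $c\omega^{-k}$.

Apply Lemma A.5 with
$$h(y)=\sin(\omega y),\qquad \Delta(t)=\omega^{-k}b(t)/\log n .$$
Then $|\Delta(0)|/(n^{-\tau}\sigma^k)\to\infty$. Define $\bar P$ and $\bar Q$ as before, with $\vartheta\sim N(0,2\lambda I)$.

We construct a randomized polynomial-time map of the input $(A_i,\beta_i)_{i\le n}$. Up to total variation $o(1)$, it sends uniform inputs to $\bar P$ and LWE inputs to $\bar Q$. For uniform inputs we set $s=(1,\dots,1)$ in the analysis.

*The design.* Partition $\{2,\dots,d\}$ into groups $\mathcal J_1,\dots,\mathcal J_\ell$, each of size at least $d/(2\ell)$. Draw independent $G,G'\sim N(0,\lambda I)$. Let $G_m$ be the part of $G$ that belongs to group $m$. Call $\omega G_m(X)/(2\pi)\bmod1$ the phase of that group.

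By Lemma A.4, w.h.p. all nonconstant Fourier coefficients of all $\ell$ phases are at most $e^{-c\log^2n}$ in modulus. The Erdős–Turán inequality bounds the Kolmogorov distance between a law $\nu$ on $[0,1)$ and the uniform law by
$$C\Big\{N^{-1}+\sum_{j=1}^N|\hat\nu(j)|/j\Big\}.$$
With $N=n^5$, this distance is $O(n^{-5})$ for every phase.

For each $i$ and $m$, draw $n^{10}$ independent uniform candidates for $(X_{ij})_{j\in\mathcal J_m}$. Order them by phase, and keep the one of rank $\lceil n^{10}A_{im}\rceil$. Draw $X_{i1}$ uniformly.

The ranks are uniform and independent of the candidates and of $(s,G,G')$. The resulting $X_i$ are therefore exactly independent and uniform, and they are independent of $(s,G,G')$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. every selected phase is within $Cn^{-4}$ of $A_{im}$.

Put $\vartheta'=\sum_ms_mG_m$. For LWE inputs it follows that, w.h.p.,
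$$\omega\vartheta'(X_i)-2\pi\beta_i=O(n^{-3})\pmod{2\pi}\qquad\text{for all }i. \tag{A.11}$$

*Trial responses.* Whatever $s$ is, $\vartheta'\sim N(0,\lambda I)$. Hence $\vartheta=G'+\vartheta'$ and $G'-\vartheta'$ are independent $N(0,2\lambda I)$ vectors, and they are independent of the design.

Let $\bar Z$ consist of $M_0=\lceil\log^2n\rceil$ stacked copies of $Z$. W.h.p. $2\lambda\|\bar Z\|^2\le1$; otherwise we output anything. Draw an independent standard normal vector $\xi^0$ and compute
$$y=2\bar ZG'+(I-2\lambda\bar Z\bar Z^\top)^{1/2}\xi^0 .$$
This does not require knowledge of $s$. Yet $y=\bar Z\vartheta+\xi$, where
$$\xi=\bar Z(G'-\vartheta')+(I-2\lambda\bar Z\bar Z^\top)^{1/2}\xi^0$$
is standard normal given $\vartheta$ and the design. For each $i$ we thus have $M_0$ trial responses $y_{ij}=\vartheta(X_i)+\xi_{ij}$.

*Rejection.* Accept $y_{ij}$ with probability
$$\tfrac12\big[1+\eta(X_{i1})\sin\{\omega(y_{ij}-G'(X_i))-2\pi\beta_i\}\big],$$
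and let $Y_i$ be the first accepted value. Each acceptance probability is at least $1/4$, so w.h.p. every $Y_i$ is defined. The argument of the sine equals
$$\omega\xi_{ij}+\omega\vartheta'(X_i)-2\pi\beta_i .$$

For LWE inputs, (A.11) allows us to replace this argument by $\omega\xi_{ij}$. The output then changes with probability $O(M_0n^{-2})+o(1)$. After the replacement, the accepted errors are independent with density (A.9). The output is therefore within $o(1)$ of $\bar Q$.

For uniform inputs, the angles $\phi_i=\omega\vartheta'(X_i)-2\pi\beta_i$ are independent and uniform modulo $2\pi$. They are also independent of the design, of $\vartheta$ and of $\xi$. Given $\phi_i$, the accepted error has density
$$\frac{\varphi(y)\{1+\eta(X_{i1})\sin(\omega y+\phi_i)\}}{1+\eta(X_{i1})e^{-\omega^2/2}\sin\phi_i}.$$
Its average over $\phi_i$ is $\varphi(y)\{1+O(e^{-\omega^2/2})\}$, and $\omega\ge n^{c_0/2}$. The output is therefore within $o(1)$ of $\bar P$.

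All steps take polynomial time. The frequency $\omega$ and a table of $\eta$ with accuracy $n^{-3}$ can be built into the circuit.

*Conclusion.* Apply the band to the output, and test whether $\inf\mathcal C(0)\le\Delta(0)/2$; note that $\Delta(0)<0$. For LWE inputs, coverage implies that this event has probability at least $1-\alpha-o(1)$. By Assumption A.5, the same holds for uniform inputs, and hence under $\bar P$. Under $\bar P$ the band also contains $0$ with probability at least $1-\alpha-o(1)$. Therefore
$$\bar P\{W(\mathcal C)\ge|\Delta(0)|/2\}\ge1-2\alpha-o(1).$$
Together with the bound $\sqrt{K/n}/\log n$ from Section A.3, this proves the theorem. ∎
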